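# One Irrep Layer Needs Exponentially Long Kernels to Replace a Reverse-Complement ReLU Pair on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reverse-complement (RC) equivariant network for DNA can store its hidden features in pairs of channels that RC exchanges. Mallet and Vert proposed to use instead *Irrep* channels, which RC fixes or negates. We determine what this choice costs in a network with one hidden layer and a linear readout. The input is white Gaussian noise, and the target is a single ReLU pair whose unit-norm filter is neither symmetric nor antisymmetric under any RC reflection. We prove that the least squared error of an Irrep network with kernels of length $M$ is asymptotic to $\frac{\sqrt2}{3\pi^{3/2}}(\log_2M)^{-3/2}$, both at a single position and after normalized average pooling. The lower bound allows any width, weights and activations. Error $\varepsilon$ therefore requires kernels of length $\exp(\Theta(\varepsilon^{-2/3}))$, whereas two hidden layers of polynomial size suffice at a single position. For one-hot $k$-mers with $k$ fixed, we also show that on random tandem repeats, one Irrep layer of any size captures only an exponentially small part of a typical motif detector.

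## 1 Introduction

An equivariant architecture is meant to discard the functions that violate a symmetry of the data. It may also put functions that respect the symmetry out of practical reach. Whether this happens depends on how the group acts on the hidden layers, a choice that the theory of steerable convolutional networks leaves to the designer [4].

For DNA, the symmetries are translation and reverse complementation (RC). Reverse-complement parameter sharing (RCPS) accompanies each filter by its reverse complement, so that RC exchanges two channels [2, 16]. Mallet and Vert [9] classified the equivariant linear layers and a large class of pointwise activations for this group, and the classification of activations was later extended to other groups [11]. They also introduced the *Irrep* architecture, in which RC multiplies each hidden channel by $+1$ or $-1$. In their experiments the new models improved on RCPS for binary prediction, but Irrep fell behind RCPS for profile prediction on the full data. This raises the question of how well each kind of layer can imitate the other.

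One direction is easy. An Irrep channel can be replaced by an RCPS pair with the same filter and activation, so Irrep layers save at most a factor of two in channels. Existing theory does not settle the other direction. One regular hidden layer is universal for finite groups [14], and shallow and deep networks on permutation representations have been described qualitatively [12, 13]. Finzi et al. [6] showed that equivariant perceptrons can fail to be universal when no path leads from odd features to even ones, but odd convolution kernels provide such a path. Exponential lower bounds are known for permutation-invariant networks [19] and for approximating a neuron by random features [18]. They constrain the width or the weights as the dimension of the problem grows. Here the target is fixed, and the width, weights and filters are free.

We find the sharp asymptotic error for one hidden layer with a linear readout on white Gaussian inputs. For a target filter without reflection symmetry, Irrep kernels of length $M$ reproduce the Hermite components of its activation up to degree about $\log_2M$, and almost none of the higher ones. For ReLU this gives a logarithmic rate, with a leading constant that does not depend on the filter. We then treat layers that mix the two kinds of channels, networks with two hidden layers, and one-hot $k$-mer inputs. To our knowledge, these are the first approximation rates that separate Irrep from RCPS layers.

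Our tools include the Hermite expansion, which Shayestehfar [15] recently used to study the degrees that an equivariant layer can produce. The main step, which removes any assumption on the weights, shows that up to $2^{(1-\delta)d}$ strongly dependent random tensors in $(\mathbb C^2)^{\otimes d}$ are well conditioned. Vershynin [17] proved conditioning bounds for independent tensors. Our argument instead combines a Littlewood–Offord bound [5] with Odlyzko's subspace bound [10], a pairing familiar from work on random sign matrices [8].

## 2 Methods

### 2.1 Group action on signals and filters

A signal is a function $x:\mathbb Z\to\mathbb R^D$. A *filter* is a finitely supported signal, and its *length* is the size of the smallest interval containing its support. The response of a filter $u$ is $\langle u,x\rangle=\sum_iu(i)^\top x(i)$.

RC acts on the input channels by an orthogonal matrix $\rho$ with $\rho^2=I$. This covers one-hot nucleotides and $k$-mers, as well as regular and irrep feature spaces. Translations and reflections act by
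$$(\tau^tx)(i)=x(i-t),\qquad (r_sx)(i)=\rho\,x(s-i),\qquad s,t\in\mathbb Z .$$
Thus $r_0$ is RC, and $r_s=\tau^sr_0$ is RC about the point $s/2$.

A filter $u$ has *type* $(s,\eta)$, where $\eta\in\{1,-1\}$, if $r_su=\eta u$. It is *chiral* if it has no type. The kernel constraint of [9, Theorem 2] says that an irrep channel of sign $\eta$, read at position $t$ before activation, is the response of a filter of type $(2t,\eta)$. We also allow odd $s$, which corresponds to kernels of even length.

### 2.2 Irrep blocks and RCPS pairs

**Definition 1.** *An* Irrep block *with a finite set of centers $S\subset\mathbb Z$ is a function*
$$F(x)=\sum_{s\in S}\sum_{\eta=\pm1}f_{s,\eta}(x),\tag{1}$$
*where $f_{s,\eta}$ is any square-integrable function of finitely many responses of filters of type $(s,\eta)$.*

Every linear readout of one hidden Irrep layer has this form, whatever the numbers of $+1$ and $-1$ channels. The definition covers the ReLU and tanh activations of [9], even activations that turn $-1$ channels into $+1$ channels, and nonlinearities that couple all channels of one sign at a position. It excludes nonlinearities that couple the two signs, such as gates.

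Until Section 2.5, the entries of $x$ are independent standard Gaussians. Our target is the invariant readout of one RCPS pair,
$$T_w(x)=\sigma(\langle w,x\rangle)+\sigma(\langle r_0w,x\rangle),\qquad \|w\|=1 .$$
The activation $\sigma$ is square-integrable for the Gaussian measure. We expand it in orthonormal Hermite polynomials as $\sigma=\sum_d\sigma_dh_d$, and set
$$\operatorname{tail}(L)=\sum_{d>L}\sigma_d^2 .$$

We use two errors, which correspond to profile prediction and to prediction for a whole sequence. The first is measured at one position:
$$\mathcal E^{\rm loc}_M=\inf\big\{\mathbb E(T_w-F)^2:\ F\text{ is an Irrep block with }|S|\le M\big\}.$$
Here the filters have any length and the centers can lie anywhere, so dilated readouts are included.

The second is measured after average pooling. For a square-integrable function $h$ of finitely many positions, let
$$\|h\|_{\rm pool}^2=\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{t=1}^Nh\circ\tau^t\Big)=\sum_{t\in\mathbb Z}\operatorname{Cov}(h,h\circ\tau^t).$$
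This seminorm ignores the mean, which a bias can correct. It does not change when a summand of $h$ is translated. We set
$$\mathcal E^{\rm pool}_M=\inf\big\{\|T_w-F\|_{\rm pool}^2:\ F\text{ is an Irrep block with filters of length at most }M\big\}.$$

### 2.3 The optimal error of one Irrep layer

**Theorem 1.** *Let the input be white Gaussian noise, let $w$ be a chiral unit filter, and let $\delta\in(0,1)$. There are $M_0=M_0(w,\delta)$ and $C=C(w)$ such that, for all $M\ge M_0$ and all $\sigma$, both errors $\mathcal E_M\in\{\mathcal E_M^{\rm loc},\mathcal E_M^{\rm pool}\}$ satisfy*
$$(2-\delta)\operatorname{tail}\big((1+\delta)\log_2M\big)\ \le\ \mathcal E_M\ \le\ (2+\delta)\operatorname{tail}\big((1-\delta)\log_2M\big)+CM^{-\delta}\|\sigma\|^2 .\tag{2}$$
*The upper bound already holds for equivariant networks with only $+1$ hidden channels, ReLU activations, and both convolution kernels of length at most $M$. In particular, for $\sigma=\operatorname{ReLU}$,*
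$$\mathcal E_M=\Big(\frac{\sqrt2}{3\pi^{3/2}}+o(1)\Big)(\log_2M)^{-3/2}\qquad(M\to\infty).\tag{3}$$

The upper bound comes from a simple construction. Adding a distant mirror copy to $w$ gives a symmetric filter, whose response is $\langle w,x\rangle$ plus independent Gaussian noise. Compensating for that noise multiplies the variance in degree $d$ by $2^d$. Averaging over about $M$ positions of the copy therefore recovers the degrees below $\log_2M$. The same mechanism produces logarithmic rates in Gaussian deconvolution [3]. The lower bound says that no other choice of filters, and no cancellation between large weights, improves this threshold.

### 2.4 Mixed layers and deeper networks

A hidden layer may contain both regular pairs and irrep channels. Up to rescaling and reordering channels, these mixtures exhaust the feature spaces on which [9, Theorem 3] permits a non-affine activation. After invariant pooling, a regular pair with filter $u$ and activation $\phi$ contributes a multiple of $\phi(\langle u,x\rangle)+\phi(\langle r_0u,x\rangle)$ to each output. The next result shows that each missing pair incurs the full loss of Theorem 1.

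**Theorem 2.** *Let the input be white Gaussian noise and let $\delta\in(0,1)$. Let $w_1,\dots,w_J$ be chiral unit filters, none of which is, up to sign, a translate or reflection of another. Suppose that each of $F_1,\dots,F_J$ is an Irrep block plus a linear combination of the contributions of the same $J'<J$ regular pairs, with square-integrable activations. If all filters have length at most $M$, and $M\ge M_0(w_1,\dots,w_J,\delta)$, then*
$$\sum_{j=1}^J\|T_{w_j}-F_j\|_{\rm pool}^2\ \ge\ (J-J')(2-\delta)\operatorname{tail}\big((1+\delta)\log_2M\big).$$

A second hidden layer, on the other hand, removes the exponential cost.

**Theorem 3.** *Let the input be white Gaussian noise, fix a unit filter $w$, and let $\sigma=\operatorname{ReLU}$. For every $\varepsilon\in(0,1/2)$, there is an equivariant network with two hidden ReLU layers of $+1$ channels whose output $F$ at position $0$ satisfies $\mathbb E(T_w-F)^2\le\varepsilon$. Its widths and kernel lengths are polynomial in $1/\varepsilon$.*

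For chiral $w$, Theorems 1 and 3 give an exponential depth separation for a fixed Lipschitz function of two Gaussian variables.

### 2.5 One-hot $k$-mers

Now let $z\in\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}^{\mathbb Z}$, and let $x(i)$ be the one-hot encoding of $z_i\cdots z_{i+k-1}$. The matrix $\rho$ sends each $k$-mer to its reverse complement, and a bar denotes the complement of a letter.

Let $(\chi_y)$ be any real orthonormal basis of the functions of a uniformly random word of length $\ell\ge2$. Put
$$T_y(z)=\chi_y(z_1\cdots z_\ell)+\chi_y(\bar z_\ell\cdots\bar z_1),\qquad \theta=4\ell\,\big(1-3\cdot16^{-k}\big)^{\lfloor(\ell-2)/(4k-2)\rfloor}.$$
For fixed $k$, $\theta$ decays exponentially in $\ell$, although the decay is slow when $k$ is large.

**Theorem 4.** *Each of the following statements holds for all but a fraction $\sqrt\theta$ of the indices $y$.*

1. *If $z$ is the periodic extension of a uniformly random word of length $\ell$, then every Irrep block satisfies $\mathbb E(T_y-F)^2\ge\mathbb ET_y^2-4\sqrt\theta$.*
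2. *If the letters of $z$ are independent and uniform, then every Irrep block (1) satisfies $\mathbb E(T_y-F)^2\ge\mathbb ET_y^2-4\theta^{1/4}\sum_{s,\eta}\|f_{s,\eta}\|_{L^2}$.*

Neither statement restricts the kernel lengths. On tandem repeats, no Irrep block does appreciably better than predicting zero. On independent letters, doing so requires terms of exponentially large total norm.

## 3 Examples

**The RCPS activation itself.** Let the input be one regular pair $(x_1,x_2)$, and let $w$ select $x_1(0)$. Every $r_sw$ is orthogonal to $w$, so $w$ is chiral. Formula (3) thus applies to $\operatorname{ReLU}(x_1(0))+\operatorname{ReLU}(x_2(0))$, a target of kernel length one. Reaching squared error $\varepsilon$ requires $\log_2M\sim(c/\varepsilon)^{2/3}$, where $c\approx0.085$ is the constant in (3).

**A threshold at constant error.** Fix a chiral unit filter and take $\sigma(z)=\cos\lambda z$. Then $\sigma_d^2=e^{-\lambda^2}\lambda^{2d}/d!$ for even $d$, and $\sigma_d=0$ for odd $d$. As $\lambda\to\infty$, this mass tends to $1/2$ and concentrates at $d\sim\lambda^2$. For $M=\lfloor2^{\alpha\lambda^2}\rfloor$, (2) shows that the error tends to $0$ if $\alpha>1$. If $0<\alpha<1$, it tends to $1$, as does the error of the zero predictor.

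Interpolation on a bounded interval approximates this cosine within $0.01$ in $L^2$ by $O(\lambda)$ ReLUs. Applying (2) to the interpolant gives a target bounded by $2$ and computed by $q$ RCPS ReLU pairs, for which squared error below $0.9$ requires $M\ge2^{\Omega(q^2)}$.

**Motifs and parities.** In Theorem 4, one may take $\chi_y$ to be $2^\ell$ times the indicator of the word $y$. That indicator is the ReLU of the number of matches minus $\ell-1$, so one RCPS pair computes $T_y$. Moreover $\mathbb ET_y^2\ge2$.

One may also encode letters by two bits, with complementation flipping one bit, and take the $4^\ell$ parity functions. These targets are bounded by $2$ and use $O(\ell)$ RCPS ReLU pairs. They satisfy $\mathbb ET_y^2=2$ with at most $4^{\lceil\ell/2\rceil}$ exceptions.

**Mirror-equivariant images.** The constants in our proof do not depend on $D$. Treating the rows of an image as channels therefore extends the lower bound on $\mathcal E^{\rm loc}_M$ to horizontal mirroring, with $M$ the number of columns read. Bökman et al. [1] use irreps in their linear layers, but return to the regular basis for each activation. For one hidden layer on white noise, Theorem 1 quantifies the cost of omitting that change of basis.

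## 4 Conclusion

An Irrep layer saves at most half the channels of an RCPS layer. In the other direction, on white Gaussian inputs, one Irrep layer with a linear readout needs exponentially long kernels to replace a single chiral ReLU pair, however wide it is.

Our lower bounds do not cover max pooling, nonlinear heads or further hidden layers, so they do not contradict the multilayer experiments of [9]. Two questions remain open. We have not obtained an analogue of Theorem 1 for independent DNA letters without a norm restriction. We also do not know whether the width must be exponential when kernel lengths are unrestricted.

## A Appendix

### A.1 Hermite expansion and notation

We use the Wiener chaos decomposition [7, Chapters 2–4] in the following form. Let $x$ be a standard Gaussian vector in a finite-dimensional Euclidean space $H$. Each square-integrable function $f(x)$ has components $f_d\in H^{\otimes d}$, $d\ge0$, which depend linearly on $f$ and have these properties:

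- $\mathbb Ef=f_0$ and $\mathbb E[fg]=\sum_d\langle f_d,g_d\rangle$.
- If $f$ depends only on the projection of $x$ onto a subspace $U$, then $f_d\in U^{\otimes d}$.
- If $R$ is orthogonal, then $(f\circ R^{-1})_d=R^{\otimes d}f_d$.
- If $f(x)=\sigma(\langle u,x\rangle)$ with $\|u\|=1$, then $f_d=\sigma_du^{\otimes d}$.

The lower bounds are proved on a cycle $\mathbb Z_N$ of prime length, with $H=(\mathbb R^D)^{\mathbb Z_N}$ and with $\tau^t,r_s$ defined modulo $N$. Let $P_{s,\eta}=(I+\eta r_s)/2$ be the orthogonal projection onto the space $H_{s,\eta}$ of filters of type $(s,\eta)$. The degree $d$ component of a block with centers in $S$ lies in
$$V_S=\sum_{s\in S,\ \eta=\pm1}H_{s,\eta}^{\otimes d}.$$
We write $\Pi_S$ for the orthogonal projection onto $V_S$.

Put $e(t)=\exp(2\pi\mathrm it/N)$. We view $A\in H^{\otimes d}$ as a function from $\mathbb Z_N^d$ to $(\mathbb R^D)^{\otimes d}$, and set $\hat A(\omega)=\sum_jA(j)e(-\omega\cdot j)$. Parseval's identity reads $\|A\|^2=\mathbb E_\omega\|\hat A(\omega)\|^2$, where $\omega$ is uniform in $\mathbb Z_N^d$.

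### A.2 Proof of Theorem 1

We first prove three lemmas. For $\omega\in\mathbb Z_N^d$, define functions on the cube $\{0,1\}^d$ by
$$v_{s,\eta}(\xi)=\eta^{|\xi|}e(s\,\xi\cdot\omega),\qquad |\xi|=\textstyle\sum_l\xi_l .$$
They are unit vectors for the uniform probability measure on the cube. Their Gram matrix $G(\omega)$, indexed by $S\times\{\pm1\}$, has entries
$$G_{(s,\eta),(s',\eta')}=\prod_{l=1}^d\frac{1+\eta\eta'e((s-s')\omega_l)}2 .\tag{4}$$

**Lemma 5.** *For $\delta\in(0,1)$ and $B\ge1$, there is $d_0$ with the following property. If $d\ge d_0$, $N\ge d_0$ is prime, and $S\subseteq\mathbb Z_N$ has size at most $2^{(1-\delta)d}$, then*
$$\mathbb P_\omega\big(\|G(\omega)-I\|_{\rm op}>1/2\big)\le B^{-d}.$$

*Proof.* Choose a positive integer $m_0$ with $2^{1-\delta m_0}\le1/(2B)$. Then choose an even $p$ with $2^{m_0}p^{-1/2}\le1/(2B)$, and set $d_0=2p+2^p$.

By (4), an entry of $G-I$ vanishes whenever $s=s'$. Hence $\operatorname{tr}(G-I)^p$ is a sum over cyclic sequences $(s_i,\eta_i)_{i=1}^p$ in which every difference $a_i=s_i-s_{i+1}$ is nonzero. Since the $\omega_l$ are independent, the expectation of such a term is
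$$\Big(\mathbb E_{t\in\mathbb Z_N}\prod_{i=1}^p\frac{1+\eta_i\eta_{i+1}e(a_it)}2\Big)^d .$$
Expanding the product bounds its modulus by $q(a)^d$, where
$$q(a)=2^{-p}\,\#\{b\in\{0,1\}^p:\ b\cdot a=0\text{ in }\mathbb Z_N\}.$$

We bound $q(a)$ in two ways. Each $a_it$ is uniform in $\mathbb Z_N$, and $N>p$, so Hölder's inequality gives
$$q(a)=\mathbb E_t\prod_{i=1}^p\frac{1+e(a_it)}2\le\mathbb E_t\Big|\frac{1+e(t)}2\Big|^p=2^{-p}\binom p{p/2}\le p^{-1/2}.$$

For the second bound, note that a $j$-dimensional subspace of $\mathbb Z_N^p$ projects injectively onto some set of $j$ coordinates. It therefore contains at most $|Y|^j$ points of $Y^p$, for any nonempty $Y\subseteq\mathbb Z_N$. Let $U(a)$ be the span of the vectors $b$ counted in $q(a)$, and let $m$ be its codimension. Taking $Y=\{0,1\}$ gives $q(a)\le2^{-m}$.

There are at most $2^{2^p}$ possible spaces $U(a)$. Fix one, say $U$, of codimension $m$. If $U(a)=U$, then $a$ lies in the annihilator of $U$, which has dimension $m$. The linear map $(s_i)\mapsto(a_i)$ has a one-dimensional kernel, so $(s_i)$ lies in a fixed subspace of dimension at most $m+1$. Taking $Y=S$ shows that there are at most $|S|^{m+1}$ such sequences. Counting the signs as well, we obtain
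$$\mathbb E\operatorname{tr}(G-I)^p\le2^{p+2^p}\max_{m\ge0}\Big(2^{(1-\delta)(m+1)}\min\{2^{-m},p^{-1/2}\}\Big)^d .$$

The quantity in parentheses is at most $2^{1-\delta m_0}$ when $m\ge m_0$, and at most $2^{m_0}p^{-1/2}$ when $m<m_0$. In both cases it is at most $1/(2B)$. As $G-I$ is Hermitian and $p$ is even, $\|G-I\|_{\rm op}^p\le\operatorname{tr}(G-I)^p$. By Markov's inequality, the probability in the statement is at most $2^{2p+2^p}(2B)^{-d}\le B^{-d}$. □

**Lemma 6.** *Under the assumptions of Lemma 5, every $A\in H^{\otimes d}$ satisfies*
$$\|\Pi_SA\|^2\le2\sum_{s\in S,\eta}\|P_{s,\eta}^{\otimes d}A\|^2+B^{-d}\max_\omega\|\hat A(\omega)\|^2 .$$

*Proof.* For each $\omega$, define a vector-valued function on the cube by
$$A_\omega(\xi)=(\rho^{\xi_1}\otimes\dots\otimes\rho^{\xi_d})\,\hat A\big((-1)^{\xi_1}\omega_1,\dots,(-1)^{\xi_d}\omega_d\big).$$
Sign changes preserve the law of $\omega$, and $\rho$ is orthogonal. Hence $\|A\|^2=\mathbb E_\omega\|A_\omega\|^2$, where $\|A_\omega\|^2=\mathbb E_\xi\|A_\omega(\xi)\|^2$.

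For $u\in H$, we have $\widehat{r_su}(t)=e(-st)\rho\,\hat u(-t)$. Applying this identity in each tensor factor gives
$$\widehat{P_{s,\eta}^{\otimes d}A}(\omega)=\mathbb E_\xi\big[\overline{v_{s,\eta}(\xi)}A_\omega(\xi)\big].\tag{5}$$
It also gives $F_\omega(\xi)=v_{s,\eta}(\xi)\hat F(\omega)$ for $F\in H_{s,\eta}^{\otimes d}$. Thus, for every $F\in V_S$, each coordinate of $F_\omega$ lies in the span of the $v_{s,\eta}$. Let $Q_\omega$ project each coordinate orthogonally onto that span. Then
$$\|A-F\|^2=\mathbb E_\omega\|A_\omega-F_\omega\|^2\ge\|A\|^2-\mathbb E_\omega\|Q_\omega A_\omega\|^2 .$$
Taking $F=\Pi_SA$ yields $\|\Pi_SA\|^2\le\mathbb E_\omega\|Q_\omega A_\omega\|^2$.

If $\|G(\omega)-I\|_{\rm op}\le1/2$, then $\|G(\omega)^{-1}\|_{\rm op}\le2$. In that case $\|Q_\omega A_\omega\|^2$ is at most twice the sum over $(s,\eta)$ of the squared norms of (5). For the remaining $\omega$, we bound it by $\|A_\omega\|^2\le\max\|\hat A\|^2$. Lemma 5 and Parseval's identity conclude the proof. □

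Now fix a chiral unit filter $w$ supported in $[-n,n]$. Let $\gamma$ be the largest of the numbers $|\langle w,\tau^tw\rangle|$ for $t\ne0$ and $|\langle w,r_sw\rangle|$ for $s\in\mathbb Z$. Each is smaller than $1$, and they vanish when $|t|>2n$ or $|s|>2n$, respectively. Hence $\gamma<1$.

On a cycle with $N>4n$, the orbit $\mathcal O=\{\tau^tw,\ r_tw:t\in\mathbb Z_N\}$ therefore consists of $2N$ unit vectors whose pairwise inner products have modulus at most $\gamma$.

**Lemma 7.** *Fix $\delta\in(0,1)$ and $B=4(2n+1)$. Suppose that the assumptions of Lemma 5 hold and that $N>4n$. Let $O\subseteq\mathcal O$ have size at most $2^{d+1}$, and let $A=\sum_{u\in O}u^{\otimes d}$. As $d\to\infty$, uniformly in $N$, $S$ and $O$,*
$$\|A\|^2=(1+o(1))|O|,\qquad\|\Pi_SA\|^2=o(1)\,|O| .$$
*The first estimate needs only $N>4n$.*

*Proof.* An arc of $2n+1$ sites meets the supports of at most $K=8n+2$ members of $\mathcal O$. Hence $\big|\|A\|^2-|O|\big|\le K\gamma^d|O|$, which is the first estimate.

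Write $P=P_{s,\eta}$. The vector $Pu$ is supported on two such arcs. For each $u$, the number $\langle Pu,Pu'\rangle=\langle Pu,u'\rangle$ is therefore nonzero for at most $2K$ choices of $u'$. Since $|\langle Pu,Pu'\rangle|^d\le(\|Pu\|^{2d}+\|Pu'\|^{2d})/2$, we get
$$\|P^{\otimes d}A\|^2=\sum_{u,u'\in O}\langle Pu,Pu'\rangle^d\le2K\sum_{u\in O}\|Pu\|^{2d}.$$
For fixed $u$, we have $\|P_{s,\eta}u\|^2=(1+\eta\langle u,r_su\rangle)/2$. This equals $1/2$ for all but at most $K$ pairs $(s,\eta)$, and it never exceeds $(1+\gamma)/2$. Consequently,
$$\sum_{s\in S,\eta}\|P_{s,\eta}^{\otimes d}A\|^2\le2K|O|\Big(2\cdot2^{-\delta d}+K\Big(\frac{1+\gamma}2\Big)^d\Big).$$
Finally, $\|\hat u(t)\|^2\le2n+1$ by Cauchy–Schwarz, so
$$B^{-d}\max\|\hat A\|^2\le4^{-d}|O|^2\le2^{1-d}|O|.$$
Lemma 6 now gives the second estimate. □

*Proof of Theorem 1.* For the lower bounds, we only use degrees $d>(1+\delta)\log_2M$. When $M$ is large, they satisfy $8M\le2^{(1-\delta/4)d}$. We apply Lemma 7 with $\delta/4$ in place of $\delta$.

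**Lower bound at one position.** Let $F$ have at most $M$ centers. Choose a prime $N$ large enough for Lemma 7, and such that all filters in $F$ and $T_w$ are supported in $(-N/2,N/2)$. Reduction modulo $N$ preserves the types of these filters and the joint law of their responses. The degree $d$ component of $T_w$ is $\sigma_dA$, with $O=\{w,r_0w\}$, and that of $F$ lies in $V_S$. Therefore
$$\mathbb E(T_w-F)^2\ge\sum_{d>(1+\delta)\log_2M}\sigma_d^2\big(\|A\|^2-\|\Pi_SA\|^2\big).$$
By Lemma 7, each factor in parentheses is at least $2-\delta$ once $M\ge M_0(w,\delta)$.

**Lower bound after pooling.** Let $F$ have filters of length at most $M$, where $M\ge n$. By translating its terms, we may assume that its centers lie in $\{0,1\}$. Then $h=T_w-F$ depends only on positions in $[-M,M]$. Bertrand's postulate gives a prime $N$ with $4M<N\le8M$.

On $\mathbb Z_N$, the covariance of $h$ and $h\circ\tau^t$ is the same as on $\mathbb Z$ for $|t|\le2M$, and it is zero for all other residues. Hence
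$$N\|h\|_{\rm pool}^2=\operatorname{Var}\Big(\sum_{t\in\mathbb Z_N}h\circ\tau^t\Big).\tag{6}$$
The sum of the translates of $T_w$ has degree $d$ component $\sigma_dA$, with $O=\mathcal O$. The corresponding component for $F$ lies in $V_S$, with $S=\mathbb Z_N$. Lemma 7 applies because $N\le8M$ and $|O|=2N\le2^{d+1}$. Each degree under consideration thus contributes at least $(2-\delta)N\sigma_d^2$ to (6).

**Upper bound at one position.** Let $L=(1-\delta)\log_2M$ and $m=\lfloor(M-2n-1)/(4n+2)\rfloor$. For $1\le j\le m$, put
$$s_j=(4n+2)j,\qquad w'_j=r_{s_j}w,\qquad u_j=(w+w'_j)/\sqrt2 .$$
The filters $w,w'_1,\dots,w'_m$ have disjoint supports. Thus $u_j$ is a unit filter of type $(s_j,1)$ and length at most $M$. Define
$$\phi=\sum_{d\le L}2^{d/2}\sigma_dh_d,\qquad \Phi(x)=\frac1m\sum_{j=1}^m\phi(\langle u_j,x\rangle),\qquad F(x)=\Phi(x)+\Phi(r_0x).\tag{7}$$
Since $r_0u_j=\tau^{-s_j}u_j$, the function $F$ reads the $j$-th $+1$ channel at positions $\pm s_j/2$ with equal weights. This is an equivariant readout of length at most $M$.

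For $d\le L$, the degree $d$ component of $\Phi$ is
$$\sigma_d\Big(w^{\otimes d}+\frac1m\sum_jZ_j\Big),\qquad Z_j=(w+w'_j)^{\otimes d}-w^{\otimes d}.$$
The $Z_j$ are pairwise orthogonal, with squared norm $2^d-1$. The squared error of $F$ in this degree is therefore at most $4\sigma_d^22^d/m$. For $d>L$, the component of $F$ vanishes, and the squared error is $(2+o(1))\sigma_d^2$ by the first estimate of Lemma 7. Since $2^L/m=O(M^{-\delta})$, summing over $d$ gives the upper bound in (2).

**Upper bound after pooling.** We use $F/2$, which differs from $\Phi$ only by translations of its terms. Each $w'_j$ is a translate of $r_0w$. In a degree $1\le d\le L$, the error is therefore equivalent, for the pooled seminorm, to
$$\frac{\sigma_d}m\sum_jY_j,\qquad Y_j=Z_j-(w'_j)^{\otimes d}.$$
Every tuple of positions in the support of $Y_j$ has its minimum in $[-n,n]$. Its maximum minus its minimum lies in $[s_j-2n,s_j+2n]$, and these intervals are disjoint for distinct $j$. Hence $\langle Y_j,(\tau^t)^{\otimes d}Y_{j'}\rangle=0$ unless $j=j'$ and $|t|\le2n$.

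The pooled squared error in degree $d$ is thus at most $(4n+1)\sigma_d^22^d/m$. Each degree $d>L$ contributes $(2+o(1))\sigma_d^2$, by (6) and the first estimate of Lemma 7. Summing gives the upper bound again.

For fixed $M$, both errors are continuous functions of $\phi\in L^2$. Finite linear combinations of the functions $\operatorname{ReLU}(\pm z-b)$ are dense in this space. The same infima are therefore approached with ReLU channels.

**The ReLU constant.** For $\sigma=\operatorname{ReLU}$ and $d\ge2$, two Gaussian integrations by parts give $\sigma_d=\mathrm{He}_{d-2}(0)/\sqrt{2\pi\,d!}$, where $\mathrm{He}_j=\sqrt{j!}\,h_j$. This is zero for odd $d$. For even $d$,
$$\sigma_d^2=\frac{2^{-d}\binom d{d/2}}{2\pi(d-1)^2}\sim\frac{d^{-5/2}}{\sqrt2\,\pi^{3/2}} .$$
Summing over even degrees gives $2\operatorname{tail}(L)\sim\frac{\sqrt2}{3\pi^{3/2}}L^{-3/2}$. Letting $M\to\infty$ and then $\delta\to0$ in (2) proves (3). □

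### A.3 Proof of Theorem 2

*Proof.* Translate the terms of each $F_j$ into $[-M,M]$ as above, and pass to the cycle using (6). Fix $d>(1+\delta)\log_2M$. Let $A_j$ be $(2N)^{-1/2}$ times the sum of $u^{\otimes d}$ over the orbit of $w_j$.

Inner products between members of different orbits have modulus bounded away from $1$, and each filter overlaps a bounded number of others. The Gram matrix of $A_1,\dots,A_J$ is therefore $I+o(1)$. By Lemma 7 with $S=\mathbb Z_N$, the same holds for the vectors $A'_j=A_j-\Pi_SA_j$.

Modulo $V_S$, each regular pair supplies a single vector in degree $d$. The pairs thus span a space of dimension at most $J'$. The squared norms of the projections of the $A'_j$ onto such a space sum to at most $J'$ times the largest eigenvalue of their Gram matrix. Their squared distances to it therefore sum to at least $J-J'-o(1)$. By (6), degree $d$ contributes at least $2(J-J'-o(1))\sigma_d^2$ to the total error. Summing over $d$ proves the theorem. □

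### A.4 Proof of Theorem 3

*Proof.* It suffices to reach squared error $O(\varepsilon)$. Let $X=\langle w,x\rangle$, $X'=\langle r_0w,x\rangle$ and $y=(X+X',\,X^2+X'^2)$. Since $|X|+|X'|=\max\{|X+X'|,|X-X'|\}$, we have $T_w=g(y)$, where
$$g(y)=\tfrac12\Big(y_1+\max\Big\{|y_1|,\sqrt{(2y_2-y_1^2)_+}\Big\}\Big).$$

**First layer.** The filter $w+r_0w$ has type $(0,1)$, so two ReLU channels transmit $y_1$ exactly. For $y_2$, we use construction (7) for the activation $z^2$, with $L=2$ and $m=\lceil\varepsilon^{-2}\rceil^2$. This step does not use chirality, and its squared error is $O(1/m)$.

Here $\phi(z)=2z^2-1$. We replace it by its linear interpolant with spacing $m^{-1/2}$ on $[-\sqrt m,\sqrt m]$, extended by constants. This uses $O(m)$ ReLUs and changes $\phi$ by $O(1/m)$ in $L^2$. With $O(m^2)$ channels and kernels of length $O(m)$, an equivariant readout thus gives $\tilde y$ with $\mathbb E\|y-\tilde y\|^2=O(1/m)$.

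**Second layer.** Let $\Lambda=1/\varepsilon$. Extend $g$ from $[-\Lambda,\Lambda]^2$ to a $4\Lambda$-periodic function $\tilde g$ by reflecting across the sides of the square. Then
$$|\tilde g|=O(\Lambda),\qquad|\tilde g(y)-\tilde g(y')|^2=O(\Lambda)\|y-y'\| .$$
The probability that $y$ leaves the square is $e^{-\Omega(\Lambda)}$, and $T_w$ has a finite fourth moment. Hence
$$\mathbb E(T_w-\tilde g(\tilde y))^2=O(\varepsilon)+O(\Lambda m^{-1/2})=O(\varepsilon).$$

By the Hölder bound on $\tilde g$, its Fejér mean of order $\nu=\lceil\varepsilon^{-3}\rceil$ in each variable approximates it uniformly within $O(\Lambda\nu^{-1/2})=O(\sqrt\varepsilon)$. This mean is a sum of $O(\nu^2)$ terms $a\cos(\langle\kappa,y\rangle+b)$, with $|a|=O(\Lambda)$, $\|\kappa\|=O(\nu)$ and $|b|\le\pi$.

Replace the cosine by its linear interpolant with spacing $1/Q$ on $[-Q,Q]$, extended by constants. Since $\mathbb E\|\tilde y\|^2=O(1)$, Chebyshev's inequality shows that each term evaluated at $\tilde y$ changes by $O(\Lambda\nu/Q)$ in $L^2$. For $Q=\lceil\varepsilon^{-11}\rceil$, the total change is $O(\varepsilon)$. The result is an affine combination of $O(\nu^2Q^2)$ ReLUs of affine functions of $\tilde y$. These form a second hidden layer of $+1$ channels. □

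### A.5 Proof of Theorem 4

*Proof.* Let $W=\{1,\dots,\ell\}$. Positions are taken modulo $\ell$ in the periodic case.

Fix $(s,\eta)$. Call $i^*=s+k-1-i$ the mirror of $i$, and define $z^*_i=\bar z_{i^*}$. Then $r_sx$ is the encoding of $z^*$. A filter $u$ of type $(s,\eta)$ satisfies $\langle u,x\rangle=\frac12\langle u,x+\eta r_sx\rangle$, so $f_{s,\eta}$ is a function of $x+\eta r_sx$.

**Changes that the layer cannot see.** Under either input law, $W$ contains an interval (or arc) of at least $(\ell-2)/2$ sites that is disjoint from its mirror. Choose in it $m=\lfloor(\ell-2)/(4k-2)\rfloor$ disjoint segments of length $2k-1$. Call a segment *shielded* if $z$ and $z^*$ agree on it, except possibly at its middle site. These events are independent, and each has probability $16^{-(k-1)}$.

Let $i$ be the middle of a shielded segment. Every $k$-mer covering $i$ lies in that segment, so its versions in $z$ and $z^*$ can differ only at $i$. At the positions of these $k$-mers, two facts follow:

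- $x+r_sx$ is unchanged when the letters $z_i$ and $z_i^*$ are exchanged.
- $x-r_sx$ vanishes whenever $z_i=z_i^*$, whatever their common value.

The same facts hold at the mirrored positions, because $x+\eta r_sx$ is an eigenvector of $r_s$. No other position depends on these two letters. The 16 values of $(z_i,z_i^*)$ therefore fall into 10 classes if $\eta=1$, and 13 classes if $\eta=-1$, such that a change within a class leaves $x+\eta r_sx$ unchanged. Within each class, $z_i$ determines the pair.

**A trace bound.** Let $\mathcal F_{s,\eta}$ be the $\sigma$-field that records all letters other than the middles and their mirrors, the middle pair of each unshielded segment, and the class of the middle pair of each shielded segment. Then $f_{s,\eta}$ is $\mathcal F_{s,\eta}$-measurable.

Let $z'$ be a conditionally independent copy of $z$ given $\mathcal F_{s,\eta}$. Condition on all letters other than the middles and their mirrors. The events $z_i=z_i'$ at shielded middles are then independent, and each has probability equal to the number of classes divided by 16. Since $(\chi_y)$ is an orthonormal basis,
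$$\frac1{4^\ell}\sum_y\big\|\mathbb E[\chi_y\mid\mathcal F_{s,\eta}]\big\|^2=\mathbb P(z_W=z'_W)\le\Big(1-\frac3{16}\,16^{-(k-1)}\Big)^m=\frac\theta{4\ell}.\tag{8}$$

**Periodic inputs.** Here the sum over $y$ in (8) is the dimension of the space of $\mathcal F_{s,\eta}$-measurable functions. The signal $x+\eta r_sx$ depends on $s$ only modulo $\ell$, so there are $2\ell$ spaces to consider. The space of all Irrep blocks therefore has dimension at most $\theta4^\ell$.

Let $\Pi$ be the orthogonal projection onto it. The average of $\|\Pi\chi_y\|^2$ is at most $\theta$. By Markov's inequality, $\|\Pi\chi_y\|^2\le\sqrt\theta$ for all but a fraction $\sqrt\theta$ of the indices. Reflections preserve both the input law and the space of blocks, so $\|\Pi T_y\|^2\le4\sqrt\theta$ for these indices. This proves the first statement.

**Independent letters.** The mirror of $W$ meets $W$ for $2\ell-1$ values of $s$. For all other $s$ we choose the same segments, so that the norm of $\mathbb E[\chi_y\mid\mathcal F_{s,\eta}]$ is the same for all of them. Thus
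$$\mu_y=\sup_{s,\eta}\|\mathbb E[\chi_y\mid\mathcal F_{s,\eta}]\|$$
is a maximum over $4\ell$ cases. By (8), the average of $\mu_y^2$ is at most $\theta$. Hence $\mu_y\le\theta^{1/4}$ for all but a fraction $\sqrt\theta$ of the indices.

For these indices, Cauchy–Schwarz gives $|\mathbb E[\chi_yF]|\le\theta^{1/4}\sum_{s,\eta}\|f_{s,\eta}\|$. Applying the same bound to the reflected block controls the second term of $T_y$. The second statement follows from $\mathbb E(T_y-F)^2\ge\mathbb ET_y^2-2\,\mathbb E[T_yF]$. □
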